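# Fixed Points of Renoise-Denoise: Second-order Accuracy Forces a Closed Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based plug-and-play (PnP) methods rely on the idea that renoising a clean image, denoising it and averaging returns the same image. For the ideal denoiser this holds exactly only if the prior is a point mass. On a smooth closed manifold, the error at flow time $t$ is of order $(1-t)^2$. We prove the converse. Suppose that a compactly supported prior gives at least polynomial mass to balls centered on its support. Then the mean renoise-denoise operator moves every data point by $O((1-t)^2)$ if and only if the prior has a positive Lipschitz density on finitely many disjoint closed manifolds of bounded mean curvature. No dimension, smoothness or connectedness is assumed, and the conclusion has no singular set. The exponent is sharp: with an extra logarithmic factor, the support can have a boundary and infinitely many components. These are also exactly the priors for which FlowADMM is uniformly accurate to second order. For them, we prove local linear convergence without a Lipschitz assumption or strong convexity.

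## 1 Introduction

A linear inverse problem asks for an image $x\in\mathbb R^m$, given measurements
$$y=Ax+\nu$$
with a known operator $A$ and noise $\nu$. PnP methods alternate between a data step and a pretrained denoiser. Flow-based variants add noise to the iterate before denoising it [1]. Sommerhoff and Moeller [2] studied the average of this step, the *mean renoise-denoise operator* $\bar S_t$, and placed it inside ADMM.

The usefulness of $\bar S_t$ as a prior depends on whether it preserves clean images. Remark 1 of [2] asserts that, for the ideal denoiser, every data point is a fixed point. This assertion is false (Proposition 1), but it raises a basic question: *for which priors is it true to the best possible order?*

Existing analyses of denoisers start from a smooth data manifold and expand around it. We start from the fixed-point property and derive the manifold. Under a mild lower bound on the mass of balls, the answer is as follows.

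| Largest displacement of a data point | Priors |
|---|---|
| $0$ | exactly the point masses |
| $o((1-t)^2)$ | exactly the finitely supported priors |
| $O((1-t)^2)$ | exactly the manifold priors of Definition 1 |
| $O((1-t)^2\log^6\frac1{1-t})$ | also some priors whose support is not a manifold |

Our contributions are the following:

- We characterize the priors whose data are fixed to second order (Theorem 1).
- We show that no smaller exponent forces a manifold (Theorem 2).
- We prove local convergence and recovery for FlowADMM on these priors, and show that the error bound fails for every other prior satisfying the mass bound (Theorem 3).

## 2 Preliminaries

### 2.1 Flow matching

Let $p$ be a probability measure on $\mathbb R^m$ with compact support $M$. Let $X\sim p$ and $\epsilon\sim\mathcal N(0,I)$ be independent. The ideal flow matching denoiser is $D_t(z)=\mathbb E[X\mid tX+(1-t)\epsilon=z]$. Following [2], put
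$$\bar S_t(x)=\mathbb E\,D_t(tx+(1-t)\epsilon),\qquad R_t(x)=\bar S_t(x)-x.$$
Time $t$ corresponds to the observation $Y=X+\sigma\epsilon$ with $\sigma=(1-t)/t$. We also index the operators by $\sigma$.

### 2.2 Flow-based plug-and-play reconstruction

For $F_y(x)=\frac12|Ax-y|^2$ and $\tau>0$, FlowADMM is the iteration
$$x_{k+1}=\operatorname{prox}_{\tau F_y}(z_k-u_k),\qquad z_{k+1}=\bar S_{t_k}(x_{k+1}+u_k),\qquad u_{k+1}=u_k+x_{k+1}-z_{k+1}.$$
We write $v_k=x_{k+1}+u_k$ for the input of the prior step.

### 2.3 Classes of priors

We use the *lower mass bound*: for some $c_0,K>0$,
$$p(B(x,r))\ge c_0r^K\qquad(x\in M,\ 0<r\le1).\tag{L}$$
This assumption is common in geometric inference; see [3]. It holds for the image of the uniform law on a cube under any Lipschitz generator. It allows fractals, crossings, cusps and touching pieces of different dimensions.

**Definition 1.** We call $p$ a *manifold prior* if $M$ is a finite union of disjoint compact embedded $C^1$ submanifolds without boundary, each of bounded mean curvature, and $p$ has a positive Lipschitz density $\theta$ with respect to the volume measure of each. The dimensions may differ, and points are allowed.

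Bounded mean curvature of a $d$-dimensional component means that there is a bounded field $H$ with
$$\int\operatorname{div}_M\varphi\,d\mathcal H^d=-\int\langle H,\varphi\rangle\,d\mathcal H^d$$
for all smooth vector fields $\varphi$. Every closed $C^2$ submanifold has this property. We denote the projector onto the tangent space at $x$ by $\Pi_x$.

## 3 Fixed points of the mean renoise-denoise operator

### 3.1 Exact fixed points

Let $X'$ be a conditionally independent copy of $X$ given $Y$. The pair $(X,X')$ is exchangeable and $\mathbb E[X'\mid X]=\bar S_\sigma(X)$. Hence every Borel field $\varphi$ that is bounded on $M$ satisfies
$$\mathbb E\langle X-X',\varphi(X)-\varphi(X')\rangle=-2\int\langle R_\sigma,\varphi\rangle\,dp.\tag{1}$$

**Proposition 1.** *Let $0<t<1$. Then $R_t=0$ on $M$ if and only if $p$ is a point mass.*

Indeed, if $R_t=0$ on $M$, then (1) with $\varphi(x)=x$ gives $X=X'$. Every posterior is equivalent to $p$, so $p$ is a point mass. The converse is clear. This is the classical fact that nontrivial Bayes estimators are biased [4]. The argument in [2] applies the tower property to two conditionings that are not nested.

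### 3.2 Second-order fixed points

Our main result is proved in Appendices A and B.

**Theorem 1.** *For a compactly supported probability measure $p$, the following are equivalent:*

1. *$p$ satisfies (L), and $\sup_{x\in M}|R_t(x)|=O((1-t)^2)$ as $t\to1$.*
2. *$p$ is a manifold prior.*

*In this case $R_\sigma/\sigma^2\to H+\nabla_M\log\theta$ weakly in $L^2(p)$, and $\nabla\bar S_\sigma(x+\sigma w)\to\Pi_x$ uniformly for $x\in M$ and bounded $w$. Moreover, $\sup_M|R_t|=o((1-t)^2)$ if and only if $M$ is finite.*

The hypothesis only evaluates $\bar S_t$ on the data. The conclusion says that $\bar S_t$ acts as a tangent projection near the data, and it describes the support at *every* point. Bounded mean curvature in the weak sense would not suffice for this, as two crossing circles show.

The proof has two parts. First, a denoiser that preserves $j$ directions has loss at least $j\sigma^2$, by the Cramér–Rao bound. For the ideal denoiser, the loss also measures how fast mass grows with scale. Comparing these facts shows that the prior looks like a plane at most scales.

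The dimension of that plane could still drop as the scale decreases, as it does for a fine lattice. The second part excludes such drops at arbitrarily small scales. We cut out the region where the dimension has not yet dropped and derive an isoperimetric inequality for it from (1).

### 3.3 Sharpness

The second part of the proof needs the full exponent $2$.

**Theorem 2.** *There is a prior on $\mathbb R^2$ that satisfies (L) with $K=1$ and*
$$\sup_{x\in M}|R_t(x)|=O\Big((1-t)^2\log^6\tfrac1{1-t}\Big),$$
*whose support is a circular arc together with infinitely many isolated points that accumulate at its endpoints.*

In this example a continuous density gradually turns into a lattice. The proof is in Appendix C.

### 3.4 Convergence analysis

The convergence results of [2] assume strong convexity, existence of a fixed point, and a velocity field with Lipschitz constant below $1/(1-t)$. The last condition makes $D_t$ surjective. It therefore fails for the ideal denoiser of every compactly supported prior. The next result, proved in Appendix D, uses none of these assumptions.

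**Theorem 3.** *Let $p$ be a manifold prior, let $\tau>0$, and let $A$ be injective on every tangent space of $M$. There are $\lambda<1$ and $C<\infty$ such that, for every $L\ge1$, there is $t_*<1$ with the following properties for all $x^*\in M$ and $y=Ax^*+\nu$.*

*(a) If $t_k=t\ge t_*$, $|v_0-x^*|\le L\sigma$ and $|\nu|\le L\sigma/C$, then FlowADMM converges at rate $\lambda^k$. The limit $\hat x$ of $z_k$ satisfies*
$$|\hat x-x^*|\le C\big((1-t)^2+|\nu|\big).$$

*(b) Suppose that $\nu=0$, $t_0\ge t_*$ and $|v_0-x^*|\le L\sigma_0$. If $\sigma_k\downarrow0$ with $\sigma_{k+1}\ge\frac{1+\lambda}2\sigma_k$, then $z_k\to x^*$.*

*Conversely, if $p$ satisfies (L) and the error bound in (a) holds for $A=I$, $\tau=1$ and $\nu=0$, then $p$ is a manifold prior.*

## 4 Related Work

**Stochastic regularization and PnP convergence.** For the ideal denoiser, $-R_\sigma/\sigma^2$ is the gradient of the SNORE regularizer [5]. The formula for its derivative in $\sigma$ is the pointwise I-MMSE relation [6, 7]. PnP convergence has been established under Lipschitz conditions [8, 2], and Hurault [9] proves stationarity for annealed schemes with a positive terminal noise level. The linear part of Theorem 3 is the familiar analysis of Douglas–Rachford splitting on subspaces [10].

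**Denoising near manifolds.** Li and Yao [11] identify a second-order mean curvature bias in manifold fitting. Brosse and Dalalyan [12] expand Gaussian-smoothed measures, including near boundaries and corners. The implication 2 ⇒ 1 in Theorem 1 is a low-regularity calculation of this kind. These works assume the manifold structure. To our knowledge, the implication 1 ⇒ 2 and its sharp threshold are new.

**Centers of mass and rectifiability.** Mattila and Preiss [13] studied measures that are balanced around every support point. Mayboroda and Volberg [14] and Villa [15] characterize rectifiability by a center-of-mass square function, assuming positive finite upper density in a given dimension. Dąbrowski [16] needs no density assumption, using coefficients that measure distance to planes. These conclusions hold almost everywhere and allow crossings, holes and infinitely many sheets.

**Regularity theory.** Allard's theorem [17], and the results of [18, 19] on Hölder density ratios, give smoothness outside a singular set that can be nonempty. Theorem 1 has no such set. Our use of analytic zero sets follows Kirchheim and Preiss [20]. The transport argument is inspired by Gromov's proof of the isoperimetric inequality and by Serre's work on positive tensors [21]. We combine it with the standard iterations of De Giorgi and of John and Nirenberg.

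## 5 Conclusion and Limitations

Under the lower mass bound, the mean renoise-denoise operator fixes the data to second order exactly when the prior is a manifold prior. The same condition decides whether FlowADMM is uniformly accurate to second order.

**Limitations.** Our results concern the ideal denoiser and the exact mean operator. They do not cover training or Monte Carlo error. The proof uses compactness and gives no explicit time at which the asymptotic regime begins. Theorem 3 is local in the initialization. We do not know whether (L) can be removed, and the logarithmic power in Theorem 2 is not optimized.

## A Proof that second-order accuracy forces a manifold

In this appendix we assume (L) and
$$|R_\sigma(x)|\le\Lambda\sigma^2\qquad(x\in M,\ \sigma\le1).\tag{2}$$
Balls are closed and $B_r=B(0,r)$. Proportions and averages of scales refer to $ds/s$. Constants $c,C$ never depend on the point or the scale. A threshold for "small" scales may depend on all previously fixed parameters.

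### A.1 Basic identities

Let $\mu\ne0$ be a measure of polynomial growth; by default $\mu=p$. Let $\mu_{x,\sigma}$ be its image under $z\mapsto(z-x)/\sigma$. To the pair $(x,\sigma)$ we attach
$$f(w)=\log\int e^{\langle w,z\rangle-|z|^2/2}\,d\mu_{x,\sigma}(z),\qquad g=\nabla f,\qquad G(w)=\mathbb E\,g(w+\epsilon),$$
$$U_\sigma(x)=-\mathbb Ef(\epsilon),\qquad \ell_\sigma(x)=\|g\|^2,$$
where $\|g\|^2=\mathbb E|g(\epsilon)|^2$. The posterior mean given $x+\sigma w$ is $x+\sigma g(w)$. Hence $\sigma^2\ell_\sigma(x)$ is the denoising loss at $x$, and
$$R_\sigma(x+\sigma w)=\sigma(G(w)-w).$$

**Lemma 1.**

*(a) $\nabla U_\sigma=-R_\sigma/\sigma^2$, $\ -\sigma\partial_\sigma U_\sigma=\ell_\sigma$, and $U_\sigma(x)\le\frac12-\log\mu(B(x,\sigma))$.*

*(b) $|g(w)|\le C(1+|w|)+\log\big(\int e^{-|z|^2/4}d\mu_{x,\sigma}\big/\mu_{x,\sigma}(B_1)\big)$.*

*(c) $G$ extends to an entire function. For every linear map $\Pi$, we have $|\nabla^n(G-\Pi)|\le C_{n,L}\|g-\Pi\|$ on $B_L$.*

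*(d) If $\Pi$ is an orthogonal projector of rank $j$ and $J=\nabla G(0)$, then*
$$\|g-\Pi\|^2=\ell_\sigma(x)-j+2\operatorname{tr}((I-J)\Pi).$$

*Proof.* (a) Let $\gamma_\sigma$ be the density of $\sigma\epsilon$. Then
$$(\mu*\gamma_\sigma)(x+\sigma w)=(2\pi\sigma^2)^{-m/2}e^{f(w)-|w|^2/2}.\tag{3}$$
Thus $U_\sigma(x)$ equals $-\mathbb E\log(\mu*\gamma_\sigma)(x+\sigma\epsilon)$ up to a function of $\sigma$, which gives the gradient. Direct differentiation gives $\sigma\partial_\sigma f=-\langle w,g\rangle+|g|^2+\operatorname{div}g$. The first and last terms cancel in Gaussian expectation. For the inequality, restrict the integral to $B_1$ and apply Jensen's inequality.

(b) We have
$$\log\mu_{x,\sigma}(B_1)-|w|-\tfrac12\le f(w)\le|w|^2+\log\int e^{-|z|^2/4}d\mu_{x,\sigma}.$$
Bound the gradient of the convex function $f$ by a difference quotient with step $1+|w|$.

(c), (d) Differentiate $G(w)=\mathbb E[g(\epsilon)e^{\langle w,\epsilon\rangle-\langle w,w\rangle/2}]$ and use Cauchy–Schwarz. In particular $J=\mathbb E[g(\epsilon)\epsilon^\top]$, and (d) follows by expanding the square. ∎

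We will use the following compactness property. Suppose that $\mu_n\to\mu$ vaguely, with a common polynomial growth bound, and that $\mu_n(B_\sigma)$ is bounded below. Then, at $(0,\sigma)$, part (b) and dominated convergence give $\|g_n-g\|\to0$. By (c), $G_n\to G$ locally uniformly with all derivatives.

### A.2 Flat scales

We call $(x,\sigma)$ *$\delta$-flat along* a subspace $V$ if $\|g-\Pi_V\|\le\delta$. Its *rank* is $\dim V$. The defect $\Delta(x,\sigma)=\min_V\|g-\Pi_V\|$ is continuous.

**Lemma 2.** *For every $\alpha\in(0,1/10)$ there is $\delta>0$ such that the following holds if $x\in M$, $\sigma\le1$ and $(x,\sigma)$ is $\delta$-flat along $V$, of rank $j$. The constants do not depend on $\alpha$ or $p$.*

*(a) $|\ell_\sigma(x)-j|\le\alpha$, and $f\le C-U_\sigma(x)$ on $B_1$.*

*(b) $p(B(x+\sigma v,r\sigma))\asymp r^je^{-U_\sigma(x)}$ for $v\in V\cap B_{1/\alpha}$ and $\alpha\le r\le1/\alpha$.*

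*(c) There is $h:V\cap B_2\to V^\perp$, with $|\nabla h|\le\alpha$ and $|\nabla^nh|\le C_n$, such that every $w\in B_1$ with $x+\sigma w\in M$ satisfies*
$$|\Pi_{V^\perp}w-h(\Pi_Vw)|\le2\Lambda\sigma.$$

*Proof.* Consider any sequence of pairs with $\delta\to0$, rotated so that $V$ is fixed. The Gaussian Poincaré inequality gives $f+U_\sigma(x)\to(|\Pi_Vw|^2-j)/2$ in Gaussian $L^2$. By convexity the convergence is locally uniform. The continuity theorem for Laplace transforms then gives
$$e^{U_\sigma(x)}p_{x,\sigma}\to(2\pi e)^{-j/2}\,\mathcal H^j|_V\quad\text{vaguely}.\tag{4}$$
This proves (a) and (b).

By Lemma 1(c), for $v\in V\cap B_2$ the map $z\mapsto\Pi_{V^\perp}G(v+z)$ is a $\frac12$-contraction of the unit ball of $V^\perp$. Let $h(v)$ be its fixed point. The implicit function theorem gives the derivative bounds. The last claim follows from $|G(w)-w|\le\Lambda\sigma$. ∎

We record two facts.

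**(F1)** In Lemma 2, suppose also that $M\cap B(x,3\sigma)$ lies within $4\alpha\sigma$ of $x+W$, where $\dim W=j$. By (b), the angle between $V$ and $W$ is at most $C\alpha$. Hence the projection of $(M-x)\cap B_{3\sigma}$ onto $W$ contains a $C\alpha\sigma$-dense subset of $W\cap B_\sigma$.

**(F2)** A polynomial $P$ of degree at most $n$ on a ball of radius $r$ satisfies $\sup|\nabla P|\le n^2r^{-1}\sup|P|$ [23]. Thus, if $|P|\le b$ on an $r/(2n^2)$-dense subset, then $|P|\le2b$ on the ball. Its coefficients of degree $i$ are then at most $C_nbr^{-i}$.

We next consider measures, possibly infinite, whose support is fixed exactly.

**Lemma 3.** *Let $\mu$ have polynomial growth, with $0\in\operatorname{supp}\mu$. If $R_\sigma=0$ on $\operatorname{supp}\mu$ for every $\sigma>0$, then*
$$\int_0^1\Delta(0,s)^2\,\frac{ds}s<\infty.$$

*Proof.* Enumerate the positive rationals as $\sigma_n$. Choose $c_n>0$ so small that $\sum_nc_nR_{\sigma_n}\cdot R_{\sigma_n}$ is entire. Its real zero set $Z$ contains $\operatorname{supp}\mu$. Real-analytic zero sets are locally connected [22], so $0$ has a connected neighborhood $Z_0$ in $Z$.

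Every point of $Z_0$ is critical for every $U_{\sigma_n}$. By Sard's theorem the connected set $U_{\sigma_n}(Z_0)$ has measure zero, so it is a point. By continuity, every $U_\sigma$ is constant on $Z_0$.

Let $J_\sigma=\nabla\bar S_\sigma(0)$ and $j=\min_\sigma\dim\ker(I-J_\sigma)$. At a minimizing $\sigma$, the Jacobian of $R_\sigma$ at $0$ has rank $m-j$. Hence, near $0$, the support lies in a smooth $j$-dimensional manifold. A small neighborhood of $0$ in the support is therefore covered by $Cs^{-j}$ sets of diameter at most $s$. One of them has mass at least $cs^j$. Lemma 1(a) and the constancy of $U_s$ give
$$U_s(0)\le j\log(1/s)+C.$$
Thus $\int_s^1(\ell_\sigma(0)-j)\,d\sigma/\sigma\le C$ for all $s$. Apply Lemma 1(d) to a $j$-dimensional subspace of $\ker(I-J_\sigma)$. It shows that the integrand is at least $\Delta(0,\sigma)^2$. ∎

Call a scale $s$ *$\kappa$-tame at $x$* if, for all $s'>0$,
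$$|\log p(B(x,s'))-\log p(B(x,s))|\le\kappa|\log(s'/s)|.$$

**Lemma 4.** *For $\delta,\eta\in(0,1]$ there is $\kappa$ with the following property. For all small $\sigma$ and all $x\in M$, at least $9/10$ of the scales in $[\sigma^{1+\eta},\sigma]$ are both $\delta$-flat and $\kappa$-tame at $x$.*

*Proof.* The function $a\mapsto-\log p(B(x,e^{-a}))$ is nondecreasing, nonnegative and at most $K\max(a,0)+C$. Apply the weak-type maximal inequality to its derivative on $a\le4\log(1/\sigma)$. For larger $a$, the inequality defining tameness is automatic when $\kappa$ is large. The proportion of non-tame scales is therefore at most $C/(\kappa\eta)$. Choose $\kappa$ to make this at most $1/20$.

We claim that there is $L_0$ such that every small tame scale $s$ admits $L\in[2,L_0]$ for which at most $1/100$ of $[s/L,s]$ fails to be $\delta$-flat.

Otherwise, take tame pairs $(x_n,s_n)$ with $s_n\to0$ for which no $L\in[2,n]$ works. A subsequence of $p_{x_n,s_n}/p(B(x_n,s_n))$ converges to a measure $\mu$ of polynomial growth with $0\in\operatorname{supp}\mu$. The compactness property applies at every scale. Every point of $\operatorname{supp}\mu$ is a limit of points of the rescaled supports, so (2) shows that $\mu$ satisfies the hypothesis of Lemma 3. For some $L$, its defect therefore exceeds $\delta/2$ on less than $1/100$ of $[1/L,1]$. The defects converge pointwise, which is a contradiction.

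In the variable $\log(1/s)$, the interiors of the intervals from the claim cover all but countably many tame scales. Every compact subset of their union has a finite subcover of multiplicity at most two. Hence the tame scales that are not $\delta$-flat have measure at most $\frac1{50}(\eta\log(1/\sigma)+\log L_0)$. ∎

Fix $\alpha_0$ sufficiently small in terms of $m$ and $\Lambda$, and let $\delta_0$ be given by Lemma 2. From now on, *flat* means $\delta_0$-flat.

**Lemma 5.** *Let $x\in M$.*

*(a) If $(x,\rho)$ is flat of rank $j$ and $\rho\le\sigma\le1$, then $\ell_\sigma(x)\ge j-C(\rho/\sigma+\sigma^2/\rho)$.*

*(b) On the small flat scales at $x$, the rank is a nondecreasing function of the scale.*

*Proof.* (a) We may assume $\ell_\sigma(x)\le j$, so that $G$ has bounded second derivatives on $B_2$. By Lemma 2(b), there are $z_1,\dots,z_j\in M$ such that the vectors $(z_i-x)/\rho$ are within $\alpha_0$ of an orthonormal system. Put $w_i=(z_i-x)/\sigma$. Taylor's formula and (2) give
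$$|(J-I)w_i|\le2\Lambda\sigma+C|w_i|^2.$$
Apply Lemma 1(d) to the span of the $w_i$.

(b) Let $\rho\le\sigma$ be flat. If $\sigma\le\rho^{2/3}$ and $\rho/\sigma\le c$, use (a) and Lemma 2(a). If $\rho/\sigma>c$, apply Lemma 2(b) at both scales to the radii between $\sigma$ and $c\sigma/\alpha_0$. The two growth exponents must agree when $\alpha_0$ is small. If $\sigma>\rho^{2/3}$, insert a flat scale from $[\rho^{4/5},\rho^{2/3}]$ using Lemma 4, and repeat. ∎

### A.3 A Lipschitz bound across gaps

By (2), $|\nabla U_s|\le\Lambda$ on $M$. This does not immediately bound differences of $U_s$, because $M$ may be disconnected.

**Lemma 6.** *Let $0<\eta<1/10$. For small $\sigma$, all $s\in[\sigma,1]$, and all $x,x'\in M$ with $|x-x'|\le\sigma^{1+\eta}$,*
$$|U_s(x)-U_s(x')|\le C(|x-x'|+\sigma^2).$$

*Proof.* Put $a=\eta/(4m+8)$ and fix an integer $n>2/a$. Take $\alpha$ much smaller than $n^{-2}$, and take $\delta$ from Lemma 2. Lemma 4 provides $m+2$ scales in $[\sigma^{1+3\eta/4},\sigma^{1+\eta/4}]$ that are $\delta$-flat at $x$ and have successive ratios at most $\sigma^a$. Two of them, say $\rho_2\le\sigma^a\rho_1$, have the same rank.

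Take $V,h$ from Lemma 2(c) at $\rho_1$, and define
$$\Gamma(v)=x+v+\rho_1h(v/\rho_1),\qquad\phi(v)=\nabla U_s(\Gamma(v)).$$
Each $z\in M\cap B(x,\rho_1)$ lies within $2\Lambda\rho_1^2$ of $\Gamma(\Pi_V(z-x))$.

By (L) and Lemma 1, $|\nabla^iU_s|\le C_i\sigma^{-i}\log(2/\sigma)$ on $B(x,\sigma)$ for $i\ge1$. Since $\rho_1\le\sigma^{1+\eta/4}$, it follows that $|\nabla U_s|\le\Lambda+1$ on the segment from $z$ to $\Gamma(\Pi_V(z-x))$.

We have $\rho_1^2=o(\rho_2)$, so (F1) applies at scale $\rho_2$ with $W=V$. Thus $|\phi|\le\Lambda+1$ on a $C\alpha\rho_2$-dense subset of $V\cap B_{\rho_2}$. On this ball, $\phi$ differs from its Taylor polynomial of degree $n$ by at most
$$C_n\sigma^{-2}(\rho_2/\rho_1)^{n+1}\le1.$$
By (F2), $|\phi|\le2\Lambda+5$ on the whole ball. Now integrate $\nabla U_s$ from $x$ to $\Gamma(0)$, along $\Gamma$ to $\Gamma(\Pi_V(x'-x))$, and from there to $x'$. ∎

### A.4 Points of locally maximal dimension

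Let $d(x)$ be the rank of all sufficiently small flat scales at $x$. It exists by Lemmas 4 and 5.

Fix $x_0\in M$ and put $d=d(x_0)$. Choose a small $\delta_0/2$-flat scale of rank $d$ at $x_0$. By continuity it is flat of rank $d$ throughout an open neighborhood $O$ of $x_0$. Therefore all smaller flat scales at points of $M\cap O$ have rank at most $d$. In particular, $d(\cdot)$ is upper semicontinuous. Define
$$\Omega_s=\{x\in M\cap O:\text{ some flat scale at }x\text{ that is at most }s\text{ has rank }d\}.$$
At $x\in\Omega_s$, every small flat scale above $s$ has rank $d$. As $s\downarrow0$, these Borel sets decrease to $\Omega_0=\{x\in M\cap O:d(x)=d\}$, which is closed in $O$.

Let $0<\eta<1/10$; its value will be fixed in Lemma 9. Call $(x,s)$ *admissible* if $x\in\Omega_{s^{1+\eta}}$. Increasing $s$ preserves admissibility.

**Lemma 7.** *Let $0<\delta\le\delta_0$. For every admissible pair $(x,s)$ with $s$ small:*

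*(a) $M\cap B(x,s)$ lies within $Cs^{5/4}$ of $x+W(x,s)$, for some $d$-dimensional subspace $W(x,s)$.*

*(b) $\ell_s(x)\ge d-Cs^{\eta/2}$.*

*(c) $(x,s)$ is $\delta$-flat of rank $d$.*

*Proof.* (a) Choose a flat scale $\sigma\in[s^{3/4},s^{2/3}]$. It has rank $d$. The tangent plane at $0$ of the graph in Lemma 2(c) gives an error of at most $C(s^2/\sigma+\sigma^2)\le Cs^{5/4}$.

(b) Apply Lemma 5(a) to a flat scale in $[s^{1+\eta},s^{1+\eta/2}]$.

(c) Suppose that $\Delta(x_i,s_i)\ge\delta$ along admissible pairs with $s_i\to0$. Choose a tame, $\delta/2$-flat scale $s_i^+\in[s_i^{1/2},s_i^{1/3}]$. Increase $s_i$ to the largest scale below $s_i^+$ at which $\Delta\ge\delta$.

All scales in $[s_i,s_i^+]$ are now flat. Lemma 2(b) and tameness of $s_i^+$ give a common polynomial growth bound for $p_{x_i,s_i}/p(B(x_i,s_i))$. Pass to a subsequence along which these measures converge to $\mu$ and $W_i=W(x_i,s_i^{9/10})\to W$. In rescaled coordinates, (a) places the support within $Cs_i^{1/8}$ of $W_i$ on a ball of radius $s_i^{-1/10}$. Hence $\mu$ is carried by $W$.

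Fix $n\ge1$ and $0<a<\min(\eta,1/(8n))$. Choose $r_i\in[s_i^a,s_i^{a/2}]$ such that $(x_i,r_is_i)$ is $\delta'$-flat, with $\delta'$ small in terms of $n$. Its rank is $d$. By (F1) and (2), $|G_i(v)-v|\le Cs_i^{1/8}$ on an $r_i/(2n^2)$-dense subset of $W_i\cap B_{r_i}$. By (F2), the Taylor coefficients of $(G_i-I)|_{W_i}$ up to degree $n$ are at most
$$C_n\big(s_i^{1/8}r_i^{-n}+r_i\big)\to0.$$
Since $n$ is arbitrary, the entire function $G$ of $\mu$ is the identity on $W$. As $\mu$ is carried by $W$, we have $G=G\circ\Pi_W=\Pi_W$. Gaussian convolution is injective, so $g=\Pi_W$. This contradicts $\|g_i-g\|\to0$ and $\Delta(x_i,s_i)\ge\delta$. ∎

If $d=0$, part (a) shows that $x_0$ is isolated. Assume from now on that $d\ge1$.

For small admissible $(x,s)$, the set $(M-x)\cap B_s$ contains a nearly orthogonal $d$-frame of size $s/2$. Thus, if $(x',s')$ is also admissible, $B(x,s)\subset B(x',s')$ and $s'\le4s$, then the angle between $W(x,s)$ and $W(x',s')$ is at most $Cs^{1/4}$. The same frame places the plane of flatness within angle $C(\alpha+s^{1/4})$ of $W(x,s)$, with $\alpha$ as in Lemma 2. Summing over dyadic scales gives two consequences.

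First, for $x\in\Omega_0$ the planes $W(x,s)$ converge to a plane $T_x$ that depends continuously on $x$. Its projector $\Pi_x$ satisfies
$$\|g-\Pi_x\|\to0\quad\text{as }s\to0,\text{ uniformly on }\Omega_0.\tag{5}$$

Second, fix a small $r_0$ with $B(x_0,2r_0)\subset O$, and let $\pi$ be the projector onto $T=T_{x_0}$. For admissible $(x,s)$ with $x\in B(x_0,r_0)$ and $s\le2r_0$, the plane of flatness is within angle $1/100$ of $T$, and
$$|z-x|\le\max\{s,\,2|\pi(z-x)|\}\qquad(z\in M\cap B(x_0,r_0)).\tag{6}$$
For $x\in\Omega_0\cap B(x_0,r_0)$, this holds with $s=0$.

### A.5 Cutting out the region of dimension $d$

Write $\sigma^{[n]}=\sigma^{(1+\eta)^n}$.

**Lemma 8.** *For small $\sigma$ there is a Borel function $\chi:M\to[0,1]$ with the following properties.*

*(a) $\chi=1$ within distance $\sigma^{[4]}$ of $\Omega_{\sigma^{[4]}}$. Every point of $M\cap O$ within distance $\sigma^{[4]}$ of $\{\chi>0\}$ belongs to $\Omega_{\sigma^{[1]}}$.*

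*(b) Let $(X,X')$ be the pair in (1) at a noise level $\rho\in[\sigma^{[5]}/2,\sigma^{[5]}]$. Let $\zeta:\mathbb R^m\to[0,1]$ be $\lambda$-Lipschitz, with $\lambda\ge1$, and supported in $B(x_0,r_0)$. Let $\varphi$ be a Borel field with $|\varphi|\le1$. Then*
$$\big|\mathbb E[(\chi\zeta)(X)\langle X-X',\varphi(X)-\varphi(X')\rangle]\big|\le C\lambda\rho^2\big(p(Z)+\sigma^{2K}\big),\tag{7}$$
*where $Z$ consists of the points of $\Omega_{\sigma^{[1]}}$ within distance $\sigma^{[4]}$ of both $\operatorname{supp}\zeta$ and $\operatorname{supp}\varphi$.*

*Proof.* At a flat scale $s$ of rank $j$, Lemmas 1(a) and 2(b) give $U_{s/L}-U_s\le j\log L+C$ for $L=1/\alpha_0$. Our choice of $\alpha_0$ ensures $C\le\frac14\log L$.

Let $\psi$ equal $0$ below $d-\frac34$, equal $1$ above $d-\frac14$, and be linear in between. Define $a(x)$ as the average, over $s\in[\sigma^{[2]},\sigma^{[1]}]$, of
$$\psi\Big(\frac{U_{s/L}(x)-U_s(x)}{\log L}\Big).$$
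By Lemma 4, $a\le1/10$ on $(M\cap O)\setminus\Omega_{\sigma^{[1]}}$. By Lemmas 1(a) and 7(b), $a=1$ on $\Omega_{\sigma^{[4]}}$. Lemma 6, applied at $\sigma^{[3]}$, gives
$$|a(x)-a(x')|\le C(|x-x'|+\rho)\qquad(x,x'\in M,\ |x-x'|\le\sigma^{[4]}).$$
Thus $\chi=\min\{1,(4a-1)_+\}$ satisfies (a).

Put $w=\chi\zeta$ and apply (1) to $w\varphi$. By exchangeability, the left side of (7) is at most
$$2\Lambda\rho^2p(Z)+\mathbb E\Big[|w(X)-w(X')|\,|X-X'|\,\tfrac12|\varphi(X)+\varphi(X')|\Big].$$
Both $(X,Y)$ and $(X',Y)$ have the law of $(X,X+\rho\epsilon)$. Hence the event $|X-X'|>\sigma^{[4]}$ has probability smaller than every power of $\sigma$.

Outside this event, the integrand vanishes unless $X,X'\in Z$. In that case it is at most $C\lambda(\rho^2+|X-Y|^2+|X'-Y|^2)$. Finally, $\mathbb E[1_Z(X)|X-Y|^2]=m\rho^2p(Z)$, and likewise for $X'$. ∎

**Lemma 9.** *For a suitable $\eta=\eta(m)$ there is $c>0$ such that*
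$$p(\Omega_0\cap B(x,r))\ge c\,e^{-U_r(x)}$$
*for all $x\in\Omega_0\cap B(x_0,r_0/2)$ and all small $r$.*

*Proof.* Let $\bar p$ be the image of $p|_{B(x_0,r_0)}$ under $\pi$. Let $Q_0\subset T$ be the half-open cube of side $r$ centered at $\pi x$. Write $|E|$ for Lebesgue measure in $T$, and put $\Theta(Q)=\bar p(Q)/|Q|$.

Call a dyadic subcube of side $s$ *good* if it contains $\pi z$ for some admissible pair $(z,s)$ with $z\in B(x_0,r_0)$. Ancestors of good cubes are good, with the same $z$.

*Step 1: mass controls volume.* By (6) and Lemma 2(b), such a cube and each of its children have $\Theta\asymp s^{-d}e^{-U_s(z)}$. The logarithm of this last quantity has derivative $\ell_s(z)-d\ge-Cs^{\eta/2}$ with respect to $\log s$. For small $r$, the integral of $Cs^{\eta/2}\,ds/s$ over $(0,r]$ is at most $1$.

Hence there is $C_0=C_0(m)$, independent of $\eta$, with the following properties for every good cube $Q$:

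- Its children have density at least $\Theta(Q)/C_0$.
- Its good subcubes and their children have density at most $C_0\Theta(Q)$.

Fix a final generation. Inside a good cube $Q$, select the maximal good subcubes, up to that generation, with density at most $\Theta(Q)/2$. They carry at most half the mass of $Q$. The remainder is tiled by cubes of density at most $C_0\Theta(Q)$. The selected cubes therefore fill at most a fraction $1-1/(2C_0)$ of $Q$. By maximality, their density is at least $\Theta(Q)/(2C_0)$.

Iterating, the final good cubes with density at most $\beta\Theta(Q_0)$ fill at most a fraction $C\beta^{2b}$ of $Q_0$, for some $b=b(m)\in(0,\frac12)$. Let $E$ be a union of good cubes of one generation, and take $\beta=(\bar p(E)/\bar p(Q_0))^{1/2}$. We obtain
$$\frac{|E|}{|Q_0|}\le C\Big(\frac{\bar p(E)}{\bar p(Q_0)}\Big)^b.\tag{8}$$
Put $q=(1-b/m)^{-1}$, and fix $\eta$ so that $(1+\eta)^6<q$.

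*Step 2: an isoperimetric inequality.* Start with a sufficiently small dyadic fraction $\sigma_0$ of $r$. Choose dyadic fractions $\sigma_{i+1}\in[\sigma_i^{[5]}/2,\sigma_i^{[5]}]$, and put
$$r_i=\frac r8(1+2^{-i}),\qquad Z_i=\Omega_{\sigma_i^{[1]}}\cap B(x,r_i),\qquad P_i=\frac{p(Z_i)}{\bar p(Q_0)}.$$
Lemma 8(a) and (L) give
$$p(Z_i)\ge p(B(x,\sigma_i^{[4]}))\ge c_0\sigma_i^{2K}.\tag{9}$$

Fix $i$ and let $\rho=\sigma_{i+1}$. Let $Q_1,\dots,Q_N$ be the dyadic cubes of side $\rho$ that meet $\pi(Z_{i+1})$, and let $E$ be their union. They are good. Pick $z_l\in Z_{i+1}$ with $\pi z_l\in Q_l$.

By semi-discrete optimal transport [24], there are numbers $c_l$ such that the $N$ cells on which $\langle v,\pi z_l\rangle-c_l$ is maximal divide the unit ball of $T$ into equal volumes. Define on $T$ the convex function
$$\Phi(y)=\max_{v\in T\cap B_1}\Big(\langle v,y\rangle-\max_l(\langle v,\pi z_l\rangle-c_l)\Big).$$
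It is $1$-Lipschitz, and $\partial\Phi(\pi z_l)$ contains the $l$-th cell. Let $\varphi(z)$ be the element of least norm in $\partial\Phi(\pi z)$, and put
$$\Phi_z(y)=\Phi(y)-\Phi(\pi z)-\langle\varphi(z),y-\pi z\rangle.$$
Convexity gives
$$\langle z-z',\varphi(z)-\varphi(z')\rangle\ge\Phi_z(\pi z')\ge0.$$

For every $z$, comparison of volumes shows that $\Phi_z$ has a subgradient $\xi$ at $\pi z_l$ with $|\xi|\ge N^{-1/d}$. Hence $\Phi_z\ge N^{-1/d}\rho/8$ within distance $\rho/8$ of $\pi z_l+\rho\xi/(4|\xi|)$. By Lemma 2(b), the points of $B(z_l,\rho)$ that project into this region have mass at least $ce^{-U_\rho(z_l)}$.

At noise level $\rho$, the density of $(X,X')$ with respect to $p\otimes p$ is
$$\int\frac{\gamma_\rho(y-z)\gamma_\rho(y-z')}{(p*\gamma_\rho)(y)}\,dy.$$
Restrict the integral to $B(z_l,\rho)$. By (3) and Lemma 2(a), it is at least $ce^{U_\rho(z_l)}$ for $z,z'\in B(z_l,\rho)$. Therefore
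$$\mathbb E\big[1_{B(z_l,\rho)}(X)\langle X-X',\varphi(X)-\varphi(X')\rangle\big]\ge cN^{-1/d}\rho\,\bar p(Q_l).$$

These balls have bounded overlap. Apply (7) with $\sigma=\sigma_i$ and a radial function $\zeta$ that falls from $1$ to $0$ across the middle third of $[r_{i+1},r_i]$. Then $\chi\zeta=1$ on the balls, $Z\subset Z_i$, and $\lambda\le C2^i/r$. Using (9) and $|E|=N\rho^d$, we get
$$|E|^{-1/d}\,\bar p(E)\le C2^ir^{-1}p(Z_i).$$
Since $p(Z_{i+1})\le\bar p(E)\le\bar p(Q_0)$, inequality (8) yields
$$P_{i+1}\le(C2^iP_i)^q.$$

*Step 3: iteration.* Taking logarithms and summing gives
$$q^{-i}\log(1/P_i)\ge\log(1/P_0)-C',\qquad C'=\sum_{j\ge0}q^{-j}\log(C2^j).$$
By (9), $\log(1/P_i)\le C+2K(1+\eta)^{6i}\log(1/\sigma_0)=o(q^i)$. Hence $P_0\ge e^{-C'}$, where $C'$ does not depend on $\sigma_0$, $r$ or $x$. Let $\sigma_0\to0$ and use $\bar p(Q_0)\asymp e^{-U_r(x)}$. ∎

### A.6 Conclusion of the proof

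Let $\varphi$ be smooth and supported in $B(x_0,r_0/2)$. Fix $\zeta$ equal to $1$ on this ball, divide (7) by $\rho^2$, and let $\sigma\to0$. At noise level $\rho$,
$$\rho^{-2}\,\mathbb E[(X-X')(X-X')^\top\mid X=z]=\mathbb E[g(\epsilon)g(\epsilon)^\top]+J.$$
By (5), this tends to $2\Pi_z$ uniformly on $\Omega_0$. Since $\mathbb E|X-X'|^4\le C\rho^4$, both the Taylor remainder of $\varphi$ and the contribution of $\Omega_{\sigma^{[1]}}\setminus\Omega_0$ vanish in the limit. Thus
$$\Big|\int_{\Omega_0}\operatorname{tr}(\Pi_z\nabla\varphi(z))\,dp(z)\Big|\le C\|\varphi\|_\infty\,p(\operatorname{supp}\varphi).\tag{10}$$

*The support is a manifold.* We claim that the compact set $D=\pi(\Omega_0\cap B(x_0,r_0/2))$ contains the ball of radius $r_0/20$ about $\pi x_0$ in $T$. Otherwise take a point of this ball outside $D$, and let $\pi x$ be a nearest point of $D$, with $x\in\Omega_0$. By (6), $|x-x_0|\le r_0/5$. An open ball disjoint from $D$ touches $D$ at $\pi x$.

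By (4) and (5), along a sequence $r\to0$ the measures $e^{U_r(x)}(p|_{\Omega_0})_{x,r}$ converge to a measure $\mu$ on $T_x$. It is nonzero by Lemma 9. It vanishes on an open half of $T_x$, because of the touching ball.

On the other hand, apply (10) to $\varphi((\cdot-x)/r)$ and multiply by $re^{U_r(x)}$. The limit is $\int\operatorname{div}_{T_x}\varphi\,d\mu=0$ for every test field. So $\mu$ is a multiple of Lebesgue measure on $T_x$. This contradiction proves the claim.

Every $z\in M$ near $x_0$ therefore has the same projection as a point of $\Omega_0$. By (6), it equals that point. Hence, near $x_0$, the set $M=\Omega_0$ is a Lipschitz graph over an open subset of $T$. By Lemma 7(a), it has tangent plane $T_z$ at each $z$. These planes are continuous, so the graph is $C^1$.

*Density and curvature.* Lemmas 1(a), 2(b) and 7 give $p(B(z,s))\le Cs^d$ near $x_0$. Thus $p=\theta\mathcal H^d$ there. By (4) and the differentiation theorem,
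$$U_s(z)+d\log s\to-\log\theta(z)-\tfrac d2\log(2\pi e)$$
almost everywhere, with value $+\infty$ where $\theta=0$. The functions on the left are $\Lambda$-Lipschitz along $M$. The limit is finite somewhere, so $\log\theta$ has a finite Lipschitz representative.

The limit used for (10), applied directly to (1), gives
$$\int\operatorname{div}_M\varphi\,dp=-\lim_{\sigma\to0}\int\langle R_\sigma/\sigma^2,\varphi\rangle\,dp.$$
Hence $R_\sigma/\sigma^2$ has a weak limit $e$, with $|e|\le\Lambda$. By approximation the identity extends to Lipschitz fields. Substituting $\varphi/\theta$ shows that $M$ has bounded mean curvature $H=e-\nabla_M\log\theta$.

Since $x_0$ was arbitrary, the components of $M$ are relatively open. By compactness there are finitely many. This proves 1 ⇒ 2 and the weak limit in Theorem 1. ∎

## B The residual of a manifold prior

We first record a localization. Assume (L), and let $x\in M$, $L\ge\log(1/\sigma)$ and $|w|\le L/4$. In the integral defining $f(w)$, the complement of $B_L$ contributes at most $e^{-L^2/4}$, while $B_1$ contributes at least $c\sigma^Ke^{-L/4}$. Also $|g|\le C/\sigma$ everywhere. We may therefore discard the mass outside $B_L$ and the event $|\epsilon|>L/4$, at a cost smaller than every power of $\sigma$.

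Let $p$ be a manifold prior. Then (L) holds. By Allard's theorem [17], a $C^1$ submanifold with bounded mean curvature is $C^{1,\beta}$ for every $\beta<1$. Fix $x\in M$, write $\Pi=\Pi_x$, and take $L=\sigma^{-1/10}$. The rescaled support is locally the graph of a function $h:T_x\to T_x^\perp$ with
$$h(0)=0,\qquad|\nabla h(v)|\le C(\sigma|v|)^{3/4}.$$
Extend $h$ to all of $T_x$ with the same bound. In the variable $v$, the measure has density proportional to $1+O(\sigma|v|)$.

The posterior of $v$ given $w$ is thus $\mathcal N(\Pi w,\Pi)$, reweighted by
$$e^{\langle w,h(v)\rangle-|h(v)|^2/2}\,(1+O(\sigma|v|))=1+\langle w,h(v)\rangle+O\big(\sigma(1+|v|+|w|)^6\big).$$
With $\xi\sim\mathcal N(0,\Pi)$, we obtain
$$g(w)=\Pi w+\mathbb E\,h(\Pi w+\xi)+\mathbb E[\xi\langle w,h(\Pi w+\xi)\rangle]+O\big(\sigma(1+|w|)^C\big).\tag{11}$$
The third term is odd in $(I-\Pi)w$. Averaging over $w$ gives
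$$R_\sigma(x)/\sigma=\mathbb E\,h(\sqrt2\,\xi)+O(\sigma).$$

Let $\psi_a$ be the Gaussian density of variance $a$ on $T_x$. The heat equation gives
$$\mathbb E\,h(\sqrt2\,\xi)=-\frac12\int_0^2\!\int\nabla h\,\nabla\psi_a\,dv\,da.$$
The rescaled graph has mean curvature $O(\sigma)$. Its weak equation therefore gives, for test functions $\psi$ in the graph domain,
$$\Big|\int\nabla h\,\nabla\psi\Big|\le C\int\big(\sigma|\psi|+|\nabla h|^3|\nabla\psi|\big).$$
For $\psi=\psi_a$, cut off at radius $L$, the right side is $O(\sigma)$ uniformly in $0<a\le2$. Hence $R_\sigma(x)=O(\sigma^2)$ uniformly on $M$, which proves 2 ⇒ 1.

By (11), $\|g-\Pi_x\|\to0$ uniformly. Lemma 1(c) gives the Jacobian statement. Moreover, (1) gives
$$-\sigma^{-2}\int\langle R_\sigma(x),x\rangle\,dp=\int\ell_\sigma\,dp\to\int\dim T_x\,dp.$$
So a residual of order $o(\sigma^2)$ forces every component to be a point. Conversely, for finite $M$ the localization shows that the residual is smaller than every power of $\sigma$. This completes the proof of Theorem 1. ∎

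## C Proof of Theorem 2

Parametrize the unit circle by $s\in[0,2\pi]$. Let $\omega(s)=\exp(-1/(s(1-s)))$ on $(0,1)$, and let $\omega=0$ elsewhere. Then $1/\log(1/\omega)$ is $1$-Lipschitz and $|\omega'|\le\omega\log^2(1/\omega)$.

Solve $s'(a)=\omega(s(a))$ with $s(0)=1/2$, and put $s_n=s(n)$ for $n\in\mathbb Z$. Let $p$ be proportional to arclength on $[1,2\pi]$ plus an atom of weight $\omega(s_n)$ at each $s_n$. Since $\frac d{da}\log\omega(s(a))=\omega'(s(a))$ is bounded, each weight is comparable to both adjacent gaps. Hence the total mass is finite and (L) holds with $K=1$.

Fix $x\in M$ and put $L=\log(1/\sigma)$. Consider the arc of radius $2L\sigma$ about $x$, and measure displacements in units of $\sigma$.

*If $\omega(x)\le\sigma^2$*, then $\omega\le C\sigma^2$ on this arc. Spread each atom over the following gap. This produces arclength after displacements $O(\sigma)$ and relative changes of weight $O(\sigma^2L^2)$.

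*If $\omega(x)>\sigma^2$*, then $\omega=\omega(x)(1+O(\sigma L^3))$ on the arc. The atoms become an equally weighted lattice through $x$ after displacements $O(\sigma L^4)$ and relative changes of weight $O(\sigma L^3)$.

Straightening the arc costs a further displacement $O(\sigma L^2)$. In both cases we reach a measure that is symmetric about $x$, up to parts removed by the localization of Appendix B. Its function $g$ is odd and so has Gaussian mean zero.

For $|w|\le L/4$, these changes multiply the posterior weights by $1+O(\sigma L^5)$. They therefore change $g(w)$ by $O(\sigma L^6)$. Thus $|R_\sigma(x)|\le C\sigma^2L^6$. ∎

## D Proof of Theorem 3

FlowADMM satisfies $z_{k+1}=\bar S_{t_k}(v_k)$ and $v_{k+1}=\mathcal T_{t_k}(v_k)$, where
$$\mathcal T_t(v)=v-\bar S_t(v)+\operatorname{prox}_{\tau F_y}(2\bar S_t(v)-v).$$
With $B=(I+\tau A^\top A)^{-1}$, we have
$$\nabla\mathcal T_t=\tfrac12\big(I+(2B-I)(2\nabla\bar S_t-I)\big),\qquad\mathcal T_t(x^*)-x^*=(2B-I)R_t(x^*)+\tau BA^\top\nu.$$

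The matrix $N=(2B-I)(2\Pi_{x^*}-I)$ is nonexpansive. If $|\frac12(e+Ne)|=|e|$, then $Ne=e$. The symmetric matrix $2B-I$ has spectrum in $(-1,1]$ and preserves norms only on $\ker A$. It follows that $e=(2\Pi_{x^*}-I)e\in\ker A$. So $e$ is tangent and lies in $\ker A$, which gives $e=0$. By compactness of $M$, the operator norm of $\frac12(I+N)$ is at most some $\lambda_0<1$ for all $x^*$.

Fix $\lambda\in(\lambda_0,1)$. By Theorem 1, for $t$ close to $1$ the map $\mathcal T_t$ is $\lambda$-Lipschitz, and $\bar S_t$ is $2$-Lipschitz, on $B(x^*,L\sigma)$. On this ball,
$$|\mathcal T_t(v)-x^*|\le\lambda|v-x^*|+\Lambda\sigma^2+C|\nu|.\tag{12}$$

In case (a), the ball is invariant. The contraction theorem gives linear convergence to a point $\hat v$ with $|\hat v-x^*|\le C(\sigma^2+|\nu|)$. The same bound follows for $\hat x=\bar S_t(\hat v)$.

In case (b), choose $t_*$ so that $\Lambda\sigma_0\le L(1-\lambda)/2$. Then (12) gives $|v_k-x^*|\le L\sigma_k$ by induction, and hence $z_k\to x^*$.

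Finally, let $A=I$, $\tau=1$ and $\nu=0$. For every prior, $\mathcal T_t(v)=(v+x^*)/2$, so $\hat x-x^*=R_t(x^*)$. The error bound in (a) is then the residual bound in Theorem 1, and $p$ is a manifold prior. ∎
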